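# Random Weight-Tied Autoencoders at Exponential Depth: Universality, Stability, and Phase Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Li & Nguyen (2019) showed that a wide weight-tied autoencoder with Gaussian weights and fixed depth is described by a scalar recursion. They conjectured that the description extends to weights with sufficiently many moments, and expected it to hold for depth $L=o(\log n)$ at width $n$. We prove it for non-Gaussian weights and all depths with $\log L=o(n)$, provided the scalar recursion is stable. The network itself may be chaotic. For bounded activations and non-degenerate Gaussian encoder biases, the weights need only a finite variance. For general Lipschitz activations we assume sub-Gaussian weights, and the biases may vanish if the weights have a density. An example shows that the exponential order of the depth is optimal. For tanh decoders we also prove global convergence and stability of the recursion away from its two phase transitions.

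## 1 Introduction

A weight-tied autoencoder uses each matrix twice: once to encode, and once, transposed, to decode. Even with random weights, this reuse correlates the output with the input. Theorem 1 of Li & Nguyen (2019) makes this precise. For Gaussian weights, fixed depth and diverging widths, every decoder layer behaves like a multiple of the matching encoder layer plus Gaussian noise. The coefficients solve a scalar recursion. Their work raises three questions.

- **Does the law of the weights matter?** Their Remark 2 conjectures that it does not, given enough moments. We prove universality, with a second moment only in the case of bounded activations and non-degenerate encoder biases (Theorem 1).
- **How deep can the network be?** Their footnote 5 anticipates $L=o(\log n)$. We bound the failure probability by $C\sum_\ell e^{-cn_\ell}$, where $n_\ell$ are the widths and $C,c$ are independent of $L$ for a stable recursion. At constant width this allows $\log L=o(n)$. For expanding widths it allows any depth. The conclusion can fail when $L\gg2^n$ (Section 3.2).
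- **Where does the recursion go?** Their phase diagram rests on a semi-rigorous study of two fixed point equations. We prove the diagram for tanh decoders, off the phase boundaries, and verify our stability hypothesis there (Section 3.1).

Much is now known at fixed depth. Tensor programs cover general computations with Gaussian matrices and their transposes (Yang (2020)). Golikov & Yang (2022) extend them to weights with all moments, for smooth nonlinearities. Universality of message passing over a fixed number of iterations was proved by Bayati et al. (2015), Chen & Lam (2021) and Wang et al. (2024), and under a fourth moment by Dwivedi & Kim (2026). Han (2024) allows the number of iterations to be a power of $\log n$. For Gaussian matrices, Reeves (2025), Agazzi et al. (2026) and Mosig García (2026) obtain rates for computations of fixed length, and Li & Wei (2024) reach nearly $n$ iterations for specific algorithms. These works can reuse one matrix many times, which we do not. To our knowledge, none of them gives universality of the tied autoencoder at even polynomial depth.

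The difficulty is that the inner layers can amplify a change in one weight exponentially in $L$. We therefore never differentiate them. Our main tool is an approximate, non-Gaussian form of the conditioning identity of Bolthausen (2014). It describes $W^\top h(Wu+b)$ for *every measurable* bounded map $h$, with exponentially small failure probability. To prove it, we apply Lindeberg replacement (see Chatterjee (2006)) to a likelihood, at a multiplicative cost $e^{o(n)}$. This idea is due to Dembo et al. (2021), who use it for asymmetric Langevin dynamics, where the rows of the matrix decouple. Here the transpose couples the rows, and we treat heavy tails through a Cauchy majorant of the likelihood.

In other directions, Celli (2026) and Giovagnini et al. (2026) prove quantitative universality for untied networks, and Berlyand et al. (2026) study fixed points of random autoencoders.

## 2 Setting and Main Theorem

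### 2.1 Setting and assumptions

For a deterministic input $x_0=x\in\mathbb R^{n_0}$ and $1\le\ell\le L$, let
$$x_\ell=W_\ell\sigma_{\ell-1}(x_{\ell-1})+b_\ell,\qquad \hat x_{L+1}=x_L,\qquad \hat x_\ell=W_\ell^\top\varphi_\ell(\hat x_{\ell+1})+v_\ell .$$
The output is $\hat x=\varphi_0(\hat x_1)$, and activations act entrywise. The entries of $W_\ell\in\mathbb R^{n_\ell\times n_{\ell-1}}$ are distributed as $\sigma_{W,\ell}\,\xi/\sqrt{n_{\ell-1}}$, where $\xi$ has a fixed law $\mu$ with mean $0$ and variance $1$. The entries of $b_\ell$ and $v_\ell$ are $\mathcal N(0,\sigma_{b,\ell}^2)$ and $\mathcal N(0,\sigma_{v,\ell}^2)$. All these entries are independent.

Fix $K\ge1$. We assume $\sigma_{W,\ell}\in[1/K,K]$ and $\sigma_{b,\ell},\sigma_{v,\ell}\le K$. The widths satisfy $|n_\ell-\alpha_\ell n_{\ell-1}|\le K$ with $\alpha_\ell\in[1/K,K]$. Every activation is $K$-Lipschitz and has absolute value at most $K$ at $0$. Write $[p]_T$ for the vector $p$ clipped entrywise to $[-T,T]$. We assume **one** of the following.

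- **(A)** The law $\mu$ is sub-Gaussian. Either all $\sigma_{b,\ell}\ge1/K$, or $\mu$ has a nonzero absolutely continuous part. The input satisfies $\|\sigma_0(x)-[\sigma_0(x)]_T\|\le\omega(T)\sqrt{n_0}$ for all $T$, where $\omega$ is a fixed function vanishing at infinity.
- **(B)** All $\sigma_{b,\ell}\ge1/K$. The functions $\sigma_1,\dots,\sigma_{L-1},\varphi_1,\dots,\varphi_L$ and the entries of $\sigma_0(x)$ are bounded by $K$. There is no further condition on $\mu$.

### 2.2 Main theorem

Throughout, $z,z_1,z_2$ are independent standard Gaussian scalars or vectors. Set $\beta_\ell=\alpha_\ell\sigma_{W,\ell}^2$, and let $\sigma_L$ be the identity. Start from
$$\tau_1^2=\sigma_{W,1}^2\|\sigma_0(x)\|^2/n_0+\sigma_{b,1}^2,\qquad(a_{L+1},s_{L+1})=(1,0).$$
With $Y_\ell=a_{\ell+1}\sigma_\ell(\tau_\ell z_1)+s_{\ell+1}z_2$, define
$$\tau_{\ell+1}^2=\sigma_{W,\ell+1}^2\,\mathbb E\,\sigma_\ell(\tau_\ell z_1)^2+\sigma_{b,\ell+1}^2,\qquad \ell=1,\dots,L-1,\tag{1}$$
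$$a_\ell=\frac{\beta_\ell}{\tau_\ell}\mathbb E\{z_1\varphi_\ell(Y_\ell)\},\qquad s_\ell^2=\beta_\ell\,\mathbb E\,\varphi_\ell(Y_\ell)^2+\sigma_{v,\ell}^2,\qquad \ell=L,\dots,1.\tag{2}$$
This is the recursion of Li & Nguyen, with $\tau_\ell=\bar\tau_\ell$, $a_\ell=\beta_\ell\gamma_{\ell+1}$ and $s_\ell^2=\beta_\ell\rho_{\ell+1}+\sigma_{v,\ell}^2$ in their notation.

A *$\delta$-orbit* is a sequence $(\tau'_\ell,a'_\ell,s'_\ell)$ with $\tau'_\ell,s'_\ell\ge0$ that has the same starting values and satisfies each equation in (1) and (2) up to an error $\delta$. Here $0/0=0$. Our stability hypothesis is:

- **(S)** For all $\ell$, we have $\tau_\ell\in[1/K,K]$ and $|a_\ell|,s_\ell\le K$. There is a positive function $\Delta$ such that, for every $\varepsilon>0$, each $\Delta(\varepsilon)$-orbit is within $\varepsilon$ of the exact solution in every coordinate.

This hypothesis concerns three scalars per layer. It places no restriction on the Jacobian of the network.

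On $\mathbb R^N$, put $d(p,q)=\sum_j\min(|p_j-q_j|,1)$. Call $\psi$ a *weak test* if $|\psi(p)-\psi(q)|\le d(p,q)/N$. Call it *pseudo-Lipschitz* if
$$|\psi(p)-\psi(q)|\le\Big(1+\frac{\|p\|}{\sqrt N}+\frac{\|q\|}{\sqrt N}\Big)\frac{\|p-q\|}{\sqrt N}.$$
Following Li & Nguyen, $X\cong Y$ means that $\psi(X)-\mathbb E\psi(Y)\to0$ in probability for every sequence of pseudo-Lipschitz functions.

**Theorem 1.** *Assume (S), and either (A) or (B). Let $(X,Y)$ be any of the following pairs:*

*(a) $X=x_\ell$ and $Y=\tau_\ell z_1$, for $1\le\ell\le L$;*

*(b) $X=(x_{\ell-1},\hat x_\ell)$ and $Y=\big(\tau_{\ell-1}z_1,\ a_\ell\sigma_{\ell-1}(\tau_{\ell-1}z_1)+s_\ell z_2\big)$, for $2\le\ell\le L$;*

*(c) $X=\hat x$ and $Y=\varphi_0(a_1\sigma_0(x)+s_1z_2)$.*

*For each $\varepsilon>0$ there are $C,c>0$, depending only on $\varepsilon,K,\mu,\omega,\Delta$, such that every weak test satisfies*
$$\mathbb P\{|\psi(X)-\mathbb E\psi(Y)|>\varepsilon\}\le C\sum_{k=0}^Le^{-cn_k}.\tag{3}$$
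*Under (A), this holds for every pseudo-Lipschitz $\psi$. Under (B), it holds for every pseudo-Lipschitz $\psi$ after adding $\varepsilon$ to the right side.*

*In particular, $X\cong Y$ along any sequence of networks with common $K,\mu,\omega,\Delta$ for which $\sum_ke^{-cn_k}\to0$ for all $c>0$.*

The proof is in Appendix A.

*Remark 2.* At fixed depth, under the assumptions of Li & Nguyen, (S) follows from continuity. A Gaussian $\mu$ satisfies the conditions on the weights in (A). For that law the input condition can be removed, by rotating $\sigma_0(x)$ to a constant vector. So Theorem 1 contains their theorem.

*Remark 3.* For non-Gaussian $\mu$, some input condition is necessary. If $\sigma_0(x)=\sqrt{n_0}\,e_1$, the entries of $x_1$ are independent copies of $\sigma_{W,1}\xi+\sigma_{b,1}z$, which is not Gaussian.

## 3 An Analysis at Large Depth

### 3.1 Stability and phase transitions

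Take $\alpha,\sigma_W,\sigma_b$ independent of the layer, $\sigma_v=0$, and $\beta=\alpha\sigma_W^2$. Let $\varphi_\ell=\tanh$ for $1\le\ell\le L$ and $\sigma_\ell=\sigma$ for $1\le\ell<L$. Suppose that either

- $\sigma=\tanh$, with $\sigma_b>0$ or $\sigma_W>1$; or
- $\sigma$ is the ReLU, with $\sigma_b>0$ and $\sigma_W^2<2$.

Then (1) has a unique positive fixed point $\tau_*$. With $U=\sigma(\tau_*z_1)$, recursion (2) at $\tau_*$ is the map
$$\Psi(a,s)=\Big(\frac\beta{\tau_*}\mathbb E\{z_1\tanh(aU+sz_2)\},\ \sqrt{\beta\,\mathbb E\tanh^2(aU+sz_2)}\Big).$$

**Theorem 4.** *There is $\beta_0>1$, depending only on $\sigma$ and $\tau_*$, such that the following holds for $\beta\notin\{1,\beta_0\}$.*

*(a) One fixed point $(a_*,s_*)$ of $\Psi$ attracts all of $(0,\infty)^2$. If $\beta<1$, then $a_*=s_*=0$. If $1<\beta<\beta_0$, then $a_*=0<s_*$. If $\beta>\beta_0$, then $a_*,s_*>0$.*

*(b) Hypothesis (S) holds uniformly in $L$ and in $\tau_1$ ranging over a compact subset of $(0,\infty)$.*

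*Moreover, $\alpha\le1$ implies $\beta<\beta_0$.*

The proof is in Appendix B. The last statement says that a signal survives at infinite depth only if the encoder expands. Theorems 1 and 4 together give a joint limit in width and depth.

**Corollary 5.** *Let $\sigma=\tanh$, $\sigma_b>0$ and $\beta\notin\{1,\beta_0\}$. Let $\sigma_0,\varphi_0$ be the identity, and let the input have uniformly bounded entries and satisfy $\tau_1=\tau_*$. For every $\mu$ with mean $0$ and variance $1$,*
$$\hat x\cong a_*x+s_*z\qquad\text{as }L\to\infty,$$
*in each of these regimes: constant width $n$ with $\log L=o(n)$; $\alpha>1$ with $n_0\to\infty$; and $\alpha<1$ with $n_L\to\infty$.*

This includes encoders in the chaotic phase of Poole et al. (2016).

### 3.2 The exponential order is optimal

**Proposition 6.** *Take constant width $n$, $x=(1,\dots,1)$, $\sigma_W^2>2$, $\sigma_b>0$, $\sigma_v=0$ and symmetric $\mu$. Let $\sigma_0,\varphi_0$ be the identity. Let the other encoder activations be $\tanh$, and the other decoder activations be $\max(\tanh,0)$. Then (B) and (S) hold uniformly in $L$, and $s_1$ is bounded away from $0$. However,*
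$$\mathbb P\{\hat x=0\}\ge1-(1-2^{-n})^{L-1}.$$
*So in Theorem 1(c), $X\cong Y$ holds when $\log L=o(n)$ and fails when $L/2^n\to\infty$.*

The proof is in Appendix B.3.

## 4 Discussion

The Gaussian description of a tied autoencoder requires stability of its scalar recursion only, and then persists to exponential depth. Three matters are left open. We give no explicit dependence of $c$ on $\varepsilon$. We do not treat discrete weights with zero biases, where $Wu$ can determine $W$ and the inner layers can no longer be regarded as an arbitrary map. Finally, recursions that are not stable uniformly in depth, such as that of the ReLU network with $\sigma_W^2=2$ and no biases, are not covered at large depth.

## References

- A. Agazzi, E. Mosig García, D. Trevisan. Quantitative Gaussian-process limits of tensor programs. arXiv:2607.06290, 2026.
- D. Andrews, C. Mallows. Scale mixtures of normal distributions. *J. R. Stat. Soc. B*, 1974.
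- M. Bayati, M. Lelarge, A. Montanari. Universality in polytope phase transitions and message passing algorithms. *Ann. Appl. Probab.*, 2015.
- L. Berlyand, R. Sarapin, Y. Shmalo, V. Slavin, S. Sodin. Randomly initialized autoencoders: fixed points and edge-of-chaos. arXiv:2608.14638, 2026.
- E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Commun. Math. Phys.*, 2014.
- L. Celli. Wide neural networks with general weights: convergence rate and explicit dependence on the hyper-parameters. arXiv:2601.21539, 2026.
- S. Chatterjee. A generalization of the Lindeberg principle. *Ann. Probab.*, 2006.
- W.-K. Chen, W.-K. Lam. Universality of approximate message passing algorithms. *Electron. J. Probab.*, 2021.
- T. Cover, J. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.
- A. Dembo, E. Lubetzky, O. Zeitouni. Universality for Langevin-like spin glass dynamics. *Ann. Appl. Probab.*, 2021.
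- R. Dwivedi, T. Kim. Universality of approximate message passing under a fourth-moment tail condition. arXiv:2610.28971, 2026.
- F. Giovagnini, S. Kotitsas, M. Romito. Universality in deep neural networks: an approach via the Lindeberg exchange principle. arXiv:2605.02771, 2026.
- E. Golikov, G. Yang. Non-Gaussian tensor programs. *NeurIPS*, 2022.
- Q. Han. Entrywise dynamics and universality of general first order methods. arXiv:2406.19061, 2024.
- G. Li, Y. Wei. A non-asymptotic distributional theory of approximate message passing for sparse and robust regression. arXiv:2401.03923, 2024.
- P. Li, P.-M. Nguyen. On random deep weight-tied autoencoders: exact asymptotic analysis, phase transitions, and implications to training. *ICLR*, 2019.
- J. Mineka. A criterion for tail events for sums of independent random variables. *Z. Wahrsch. Verw. Gebiete*, 1973.
- E. Mosig García. Quantitative limits of tensor programs for backward passes and gradient descent. arXiv:2612.37191, 2026.
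- B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein, S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. *NeurIPS*, 2016.
- G. Reeves. Dimension-free bounds for generalized first-order methods via Gaussian coupling. arXiv:2508.10782, 2025.
- R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
- T. Wang, X. Zhong, Z. Fan. Universality of approximate message passing algorithms and tensor networks. *Ann. Appl. Probab.*, 2024.
- G. Yang. Tensor programs III: neural matrix laws. arXiv:2009.10685, 2020.

## A Proof of Theorem 1

### A.1 Definitions and notation

An event is *negligible* if its probability is at most $Ce^{-cn}$. The constants may depend on parameters fixed beforehand, but never on the dimensions, layer, depth, test function or map $h$. We may thus assume that $n$ is large.

Let $\mathcal F$ be the class of functions with $|F(p)-F(q)|\le d(p,q)$. On $\mathbb R^k$ we have $d(p,q)\le\sqrt k\,\|p-q\|$.

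A vector $p\in\mathbb R^k$ is *$(T,\eta)$-flat* if its distance $\|p-[p]_T\|$ to the cube $[-T,T]^k$ is at most $\eta\sqrt k$. All clipping levels are at least $1$. Flatness parameters add under sums. An activation maps a $(T,\eta)$-flat vector to a $(K+KT,K\eta)$-flat one.

We use two standard facts.

- **(F1)** If $p\in\mathbb R^k$ has independent entries and $F\in\mathcal F$, then $\mathbb Ee^{\lambda(F(p)-\mathbb EF(p))}\le e^{\lambda^2k/8}$. This is the bounded differences inequality.
- **(F2)** Let $\mu$ be sub-Gaussian. Then $\mathbb E\exp\{c(\sum_j\theta_j\xi_j)^2\}\le2$ for unit vectors $\theta$. An $m\times k$ matrix of independent copies of $\xi$ has norm at most $C(\sqrt m+\sqrt k+t)$ with probability at least $1-2e^{-t^2}$ (Vershynin (2018), Proposition 2.6.1 and Theorem 4.4.5).

### A.2 Outline of the proof

The key estimate needs no moment of $\mu$ beyond the second.

**Proposition 7.** *Let $m,k\le Kn$, and let $W$ be $m\times k$ with independent entries $\xi/\sqrt n$. Let $u\in[-K,K]^k$. Let $b\sim\mathcal N(0,\varsigma^2I)$ be independent of $W$, with $\varsigma\in[1/K,K]$. Put $y=Wu+b$, and let $h=h(y)\in[-K,K]^m$ be any measurable function of $y$. Define*
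$$\tau^2=\frac{\|u\|^2}n+\varsigma^2,\qquad\hat a=\frac{\langle h,[y]_T\rangle}{n\tau^2},\qquad\hat s=\frac{\|h\|}{\sqrt n}.$$
*For each $\varepsilon>0$ and each fixed $T\ge T_0(\varepsilon,K)$, the event*
$$|F(W^\top h)-\mathbb E_zF(\hat au+\hat sz)|>\varepsilon n$$
*is negligible, for every $F\in\mathcal F$.*

The next three statements concern the following *one-layer setting*. The matrix $W$ is as above, with $k=n$ and $n/K\le m\le Kn$. The vector $u$ is deterministic. The biases $b\sim\mathcal N(0,\sigma_b^2I_m)$ and $v\sim\mathcal N(0,\sigma_v^2I_n)$ are independent of each other and of $W$, with $\sigma_v\le K$. We put $y=Wu+b$ and assume
$$\tau^2=\|u\|^2/n+\sigma_b^2\in[K^{-2},K^2],\qquad\|h(y)\|\le K\sqrt n .$$
In case (A), $\mu$ is sub-Gaussian, and either $\sigma_b\ge1/K$ or $\mu$ has a nonzero absolutely continuous part. In case (B), $\sigma_b\ge1/K$ and $\|u\|_\infty,\|h\|_\infty\le K$.

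**Corollary 8.** *For each $\varepsilon$ there is $\eta>0$ such that, for each $T_1$ and each sufficiently large fixed $T$, the following holds. Let $u$ be $(T_1,\eta)$-flat and $F\in\mathcal F$. Define $\hat a$ as above and $\hat s^2=\|h\|^2/n+\sigma_v^2$. Then the event*
$$h\text{ is }(T_1,\eta)\text{-flat}\quad\text{and}\quad|F(W^\top h+v)-\mathbb E_zF(\hat au+\hat sz)|>\varepsilon n$$
*is negligible.*

**Lemma 9.** *For each $\varepsilon$ there are $\eta,T'>0$ such that, for each $T_1$ and all $(T_1,\eta)$-flat $u$:*

*(i) the event $|F(y)-\mathbb EF(\tau z)|>\varepsilon m$ is negligible, for every $F\in\mathcal F$;*

*(ii) $\mathbb E(y_1-[y_1]_{T'})^2\le\varepsilon^2/2$ for large $n$, and for each fixed $T\ge T'$ the vector $[y]_T$ is $(T',\varepsilon)$-flat off a negligible event.*

**Lemma 10.** *Fix $\varepsilon>0$.*

*(i) In case (A), there is $T$ such that $y$ and $v$ are $(T,\varepsilon)$-flat off a negligible event.*

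*(ii) In case (A), there is $\eta>0$ with the following property. For each $T_1$ there is $T$ such that, if $u$ is $(T_1,\eta)$-flat, then $W^\top h$ is $(T,\varepsilon)$-flat off a negligible event.*

*(iii) In case (B), there is $T$ such that, for large $n$, the vectors $y,v,W^\top h$ are $(T,\varepsilon)$-flat with probability at least $1-\varepsilon$.*

Part (i) needs no flatness of $u$, and part (ii) needs none of $h$. Flatness is therefore regenerated in each layer and does not deteriorate with depth. We will deduce that three empirical statistics of each layer form a $\delta$-orbit, and then apply (S).

### A.3 Proof of Proposition 7

**Step 1: a majorant.** Assume $\varepsilon\le1$. Replace $F$ by $\mathbb EF(\cdot+\varepsilon z/(4K))$, which lies in $\mathcal F$ and differs from $F$ by at most $\varepsilon n/4$. It suffices to bound deviations of size $\varepsilon n/2$ for the new function. The original $F$ varies by at most $1$ in each coordinate. Differentiating the Gaussian kernel therefore gives $|\partial_j^rF|\le C$ for the new function, for $r=1,2,3$.

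Let $p$ be the $\mathcal N(0,\varsigma^2)$ density and $p_C$ the standard Cauchy density. For $\delta\in(0,1)$, put $g=p+\delta p_C$. Since $\delta p_C\le g\le Cp_C$, we have
$$|g^{(r)}|\le C_\delta\,g\quad(r\le3),\qquad g(w+t)\le C_\delta(1+t^2)\,g(w).\tag{4}$$
Write $M(y)=\mathbb E_zF(\hat au+\hat sz)$. For $|\lambda|\le1$ and deterministic $y$, define
$$Z(W,y)=e^{\lambda(F(W^\top h(y))-M(y))}\prod_{i=1}^mg\big(y_i-(Wu)_i\big).$$
Because $p\le g$, the moment generating function of $F(W^\top h)-M$ at $\lambda$ is at most $\int\mathbb E_WZ(W,y)\,dy$.

**Step 2: replacement.** Fix $y$, and hence $h(y)$. Fix all entries of $W$ except $W_{ij}=t$, and write $f(t)=Z(W,y)>0$. The variable $t$ enters one factor $g$ and one coordinate of the argument of $F$. By (4),
$$|f^{(r)}(t)|\le Cf(t)\quad(r\le3),\qquad f(t)\le C(1+t^2)f(0),$$
with $C=C(K,\varepsilon,\delta)$. Treating $|t|\le1$ and $|t|>1$ separately gives
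$$|f(t)-f(0)-f'(0)t-\tfrac12f''(0)t^2|\le Cf(0)\min(t^2,|t|^3).$$
By dominated convergence, $\epsilon_n:=\mathbb E\min(\xi^2,|\xi|^3/\sqrt n)+n^{-1/2}\to0$. The first two moments of $\xi$ and $z$ agree, and $\mathbb Ef(z/\sqrt n)\ge f(0)/2$ for large $n$. Hence
$$\mathbb Ef(\xi/\sqrt n)\le(1+C\epsilon_n/n)\,\mathbb Ef(z/\sqrt n).$$
Replace the at most $K^2n^2$ entries one at a time. For a matrix $G$ with independent $\mathcal N(0,1/n)$ entries, we obtain, uniformly in $y$ and $h$,
$$\mathbb E_WZ(W,y)\le e^{o(n)}\,\mathbb E_GZ(G,y).$$

**Step 3: Gaussian conditioning.** Expanding the product of the factors $g$ gives
$$\int\mathbb E_GZ(G,y)\,dy=\sum_{I\subseteq\{1,\dots,m\}}\delta^{|I|}\,\mathbb E_Ie^{\lambda(F(G^\top h)-M)}.$$
Under $\mathbb E_I$ we have $y=Gu+b$, where $b_i$ is Cauchy for $i\in I$ and $\mathcal N(0,\varsigma^2)$ otherwise.

Write $u=\theta\sqrt n\,e$ with $e$ a unit vector, and let $\zeta=\sqrt n\,Ge$. Then $y=\theta\zeta+b$, and $G-Gee^\top$ is independent of $(\zeta,b)$. Jointly with $(\zeta,b)$, the vector $G^\top h$ therefore has the law of
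$$\hat au+\hat sz+\Big(\frac{D_1+D_2}{\sqrt n}-\hat s\langle z,e\rangle\Big)e,$$
where $z$ is independent of $(\zeta,b)$ and
$$D_1=\sum_{i\notin I}h_i\Big(\zeta_i-\frac{\theta y_i}{\tau^2}\Big),\qquad D_1+D_2=\sum_ih_i\Big(\zeta_i-\frac{\theta[y_i]_T}{\tau^2}\Big).$$
For $i\notin I$, the variable $\zeta_i-\theta y_i/\tau^2$ is independent of $y$. So, given $y$, the sum $D_1$ is centered Gaussian with variance at most $K^2m$. Also,
$$|D_2|\le C\sum_{i\notin I}|y_i-[y_i]_T|+C\sum_{i\in I}(|\zeta_i|+T),$$
and the summands on the right are independent.

Thus $F(G^\top h)-M$ differs from $F(\hat au+\hat sz)-M$ by at most $C(\sqrt n|\langle z,e\rangle|+|D_1|+|D_2|)$. Apply Hölder's inequality to the four terms, and use (F1) conditionally on $y$ for the first. This yields
$$\mathbb E_Ie^{\lambda(F(G^\top h)-M)}\le Ce^{C_1\lambda^2n}(1+\kappa_T)^m\,C_T^{|I|}.$$
Here $C_1\ge1$ depends only on $K$. The numbers $\kappa_T,C_T$ depend only on $K$ and $T$, and $\kappa_T\to0$ as $T\to\infty$.

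**Step 4: conclusion.** Sum over $I$ and apply Markov's inequality with $\lambda=\pm\varepsilon/(4C_1)$. A deviation of size $\varepsilon n/2$ has probability at most
$$C\exp\Big\{-\frac{\varepsilon^2n}{16C_1}+K(\kappa_T+\delta C_T)n+o(n)\Big\}.$$
Choose $T_0$ so that $K\kappa_T\le\varepsilon^2/(64C_1)$ for $T\ge T_0$. Given $T$, choose $\delta$ so that $K\delta C_T$ obeys the same bound. ∎

### A.4 Proof of Corollary 8

When the bias is small, some columns of $W$ will play its role. The next lemma uses the classical Bernoulli decomposition associated with Mineka (1973).

**Lemma 11.** *Let $\mu$ have a nonzero absolutely continuous part, and fix $\kappa>0$. Let $S=n^{-1/2}\sum_{j\le k}\theta_j\xi_j$, with $\kappa n\le k\le n$ and $\kappa\le|\theta_j|\le1/\kappa$. The total variation distance from $S$ to $\mathcal N(0,\mathbb ES^2)$ tends to zero uniformly.*

*Proof.* Translations are continuous in $L^1$. So there are $p,t_0>0$ such that $\mu$ and its translate by $t$ share mass at least $p$ whenever $|t|\le t_0$. For such $t$, we can write $\xi\overset d=X+tBB'$, where $B$ is Bernoulli$(p)$ and $B'$ is Bernoulli$(1/2)$ and independent of $(X,B)$.

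Let $|w|\le\kappa t_0/\sqrt n$, and use $t=w\sqrt n/\theta_j$ for $\xi_j$. Given all $(X_j,B_j)$, the sum $S$ is a constant plus $w\,\mathrm{Bin}(M,1/2)$, where $M\sim\mathrm{Bin}(k,p)$. Hence
$$\mathrm{TV}(S,S+w)\le C\,\mathbb E(M+1)^{-1/2}\le C/\sqrt n.$$
The triangle inequality gives $\mathrm{TV}(S,S+t)\le C(|t|+n^{-1/2})$ for all $t$. Adding $\eta z$ therefore moves the law of $S$ by at most $C(\eta+n^{-1/2})$, and moves the Gaussian law by at most $C\eta$. For fixed $\eta$, the distance between the two smoothed laws tends to zero by the Lindeberg central limit theorem. Let $\eta\to0$. ∎

**Columns as noise.** Consider case (A), with $u$ being $(T_1,\eta)$-flat and $\eta\le1/(6K)$. Subscripts $J$ select coordinates of vectors and columns of $W$. The set $J_1=\{j:|u_j|>2T_1\}$ satisfies $|J_1|\le\eta^2n$ and $\|u_{J_1}\|\le2\eta\sqrt n$.

If $\sigma_b\ge1/(2K)$, put $J_*=\varnothing$. Otherwise put $J_*=\{j:1/(2K)\le|u_j|\le2T_1\}$. In the latter case, $\mu$ has an absolutely continuous part and $\|u\|^2\ge3n/(4K^2)$, so
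$$\|u_{J_*}\|^2\ge\frac n{4K^2},\qquad|J_*|\ge\frac n{16K^2T_1^2}.$$

Take $J_0\subseteq J_*$, of size at least a fixed multiple of $n$ if $J_*\ne\varnothing$. Put $\tilde b=b+W_{J_0}u_{J_0}$, and let $\varsigma^2$ be the variance of its entries. By Lemma 11, the law of each entry is dominated by $\mathcal N(0,\varsigma^2)+\epsilon_n\nu$, for a probability measure $\nu$ and some $\epsilon_n\to0$.

Let $J$ be disjoint from $J_0$, and let $E$ be an event determined by $(W_J,\tilde b)$. Expanding the product measure gives, for each fixed $\delta>0$ and large $n$,
$$\mathbb P(E)\le\sum_I\epsilon_n^{|I|}\,\mathbb P_I(E)\le e^{o(n)}\max_{|I|\le\delta n}\mathbb P_I(E)+e^{-n}.\tag{5}$$
Under $\mathbb P_I$, the entries of $\tilde b$ are independent of each other and of $W_J$. Their law is $\nu$ on $I$ and $\mathcal N(0,\varsigma^2)$ off $I$.

**Proof of the corollary.** Apply (F1) to $v$, and replace $F$ by $\mathbb E_vF(\cdot+v)\in\mathcal F$. This reduces the claim to $v=0$. Case (B) is then Proposition 7.

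In case (A), take $|J_0|=\lfloor\eta^2n/T_1^2\rfloor$ if $J_*\ne\varnothing$. Then $\varsigma$ is bounded below in terms of $K,\eta,T_1$. Let $J$ be the complement of $J_0\cup J_1$. Let $F_J$ be $F$ with the coordinates outside $J$ set to zero. Put
$$h'=[h]_{T_1},\qquad y'=W_Ju_J+\tilde b,\qquad a'=\frac{\langle h',[y']_T\rangle}{\|u_J\|^2+n\varsigma^2},\qquad s'=\frac{\|h'\|}{\sqrt n}.$$
Off a negligible event, $\|W\|\le C$ and $\|y\|\le C\sqrt n$. If $h$ is $(T_1,\eta)$-flat, it follows that
$$\|h-h'\|+\|y-y'\|\le C\eta\sqrt n,\qquad|\hat a-a'|+|\hat s-s'|\le C\eta,$$
with $C=C(K,\mu)$. Also $|J^c|\le2\eta^2n$. For $\eta$ small in terms of $\varepsilon,K,\mu$, it therefore suffices to bound the probability of
$$E=\big\{\|W_J\|\le C,\ \ |F_J(W_J^\top h')-\mathbb E_zF_J(a'u_J+s'z)|>\varepsilon n/2\big\}.$$

Condition on $W_{J_1}$, so that $h'$ is a function of $y'$, and apply (5). Deleting the rows in $I$ changes $W_J^\top h'$ by at most $CT_1\sqrt{\delta n}$ in norm. It changes $a'$ by at most $CT_1T\delta$, and $s'$ by at most $T_1\sqrt\delta$. For small $\delta$, the event $E$ thus forces a deviation of $\varepsilon n/4$ for the remaining rows.

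Given the weights and noise in the rows $I$, the remaining rows satisfy the hypotheses of Proposition 7, with a constant depending only on $K,\eta,T_1$. So $\mathbb P_I(E)\le Ce^{-cn}$ uniformly in $I$, once $T$ is large. ∎

### A.5 Proofs of Lemmas 9 and 10

*Proof of Lemma 9.* Replacing $u$ by $[u]_{T_1}$ changes $y_1$ by at most $\eta$ in $L^2$, and changes $\tau$ by at most $\eta$. For bounded coefficients, the Lindeberg theorem and equality of second moments give convergence in the Wasserstein distance $\mathcal W_2$. The convergence is uniform, as one sees by passing to subsequences. Hence $\mathcal W_2(y_1,\tau z)\le2\eta+o(1)$.

Part (i) follows by coupling the independent coordinates and applying (F1). The moment bound in (ii) follows because $t\mapsto t-[t]_{T'}$ is $1$-Lipschitz. Hoeffding's inequality for the bounded variables $([y_i]_T-[y_i]_{T'})^2$ gives the last claim. ∎

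*Proof of Lemma 10(i).* The entries of $y$ are independent and uniformly sub-Gaussian. For small $c>0$, we therefore have $\mathbb E\exp\{c(y_1-[y_1]_T)^2\}\to1$ uniformly as $T\to\infty$. Apply Chernoff's bound. The same argument applies to $v$. ∎

*Proof of Lemma 10(ii).* We change measure on a small set of coordinates, as in Lemma 3.4 of Dembo et al. (2021). Take $\eta\le1/(6K)$ and $\delta\le\eta^2/T_1^2$. Off a negligible event, $\|W^\top h\|\le C\sqrt n$. For large $T$, at most $\lfloor\delta n\rfloor$ entries of $W^\top h$ then exceed $T$ in absolute value. So it suffices to bound the union of the events
$$E_J=\{\|W_J^\top h\|>\varepsilon\sqrt n\},\qquad|J|=\lfloor\delta n\rfloor.$$

Fix $J$, and note that $\|u_J\|\le2\eta\sqrt n$. Take $J_0=J_*\setminus J$. Then $\varsigma\ge1/(3K)$, regardless of $T_1$. Condition on the columns outside $J\cup J_0$ and apply (5). Below, $C$ and $c$ depend only on $K$ and $\mu$.

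For small $\delta$, (F2) shows that the block $W_{I,J}$ has norm at most $\varepsilon/(2K)$, except with probability $2e^{-c\varepsilon^2n}$. The rows in $I$ then contribute at most $\varepsilon\sqrt n/2$ to $\|W_J^\top h\|$.

Condition on those rows and their noise, and put $V=W_{I^c,J}$. The map $h$ observes $Vu_J+\tilde b_{I^c}$. Compare this with the law $\mathbb Q$ under which it observes only $\tilde b_{I^c}$. Under $\mathbb Q$, the vector $h$ is independent of $V$, so (F2) gives
$$\mathbb Q\{\|V^\top h_{I^c}\|>\varepsilon\sqrt n/2\}\le2^{\delta n}e^{-c\varepsilon^2n}.$$
The likelihood ratio has second moment $\mathbb E\exp(\|Vu_J\|^2/\varsigma^2)$ under $\mathbb Q$. For small $\eta$ this is at most $e^{C\eta^2n}$, by (F2) and Jensen's inequality. Cauchy–Schwarz gives
$$\mathbb P_I(E_J)\le2e^{-c\varepsilon^2n}+e^{(C\eta^2+\delta-c\varepsilon^2)n/2}.$$
Choose $\eta$ so that $C\eta^2\le c\varepsilon^2/4$. Then choose $\delta$ small enough that the bound (5) remains exponentially small after multiplication by $\binom n{\lfloor\delta n\rfloor}$. ∎

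*Proof of Lemma 10(iii).* For $y$, use Lemma 9(ii) and Markov's inequality. For $v$, argue as in (i). It remains to treat $W^\top h$.

Fix a column $j$ and a centered function $\chi\in L^2(\mu)$. Put
$$X_\chi=n^{-1/2}\sum_ih_i\chi(\xi_{ij}),\qquad M_i=\mathbb E\{\chi(\xi_{ij})\mid y_i\}.$$
If $|f|\le1$, then $t\mapsto\mathbb Ef(t+b_i)$ is $K$-Lipschitz. Since $\chi$ is centered,
$$|\mathbb E\chi(\xi_{ij})f(y_i)|\le Cn^{-1/2}\,\mathbb E|\xi\chi(\xi)|.$$
Thus the independent variables $M_i$ satisfy $\mathbb E|M_i|\le C\|\chi\|_2/\sqrt n$ and $\mathbb EM_i^2\le\|\chi\|_2^2$.

Given $y$, the summands of $X_\chi$ are independent, and $|\mathbb E\{X_\chi\mid y\}|\le Kn^{-1/2}\sum_i|M_i|$. Computing variances gives $\|X_\chi\|_{L^2}\le C\|\chi\|_2$. For bounded $\chi$, apply Hoeffding's inequality to $X_\chi$ given $y$, and to $\sum_i|M_i|$. This gives $\|X_\chi\|_{L^4}\le C\|\chi\|_\infty$.

Split $\xi=\chi_1(\xi)+\chi_2(\xi)$ into centered parts, with $\chi_1$ bounded and $\|\chi_2\|_2$ small. Then $X=(W^\top h)_j$ satisfies
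$$\|X-[X]_T\|_{L^2}\le C\|\chi_2\|_2+C\|\chi_1\|_\infty^2/T.$$
This can be made arbitrarily small, uniformly in $j$. Sum the squares over $j$ and apply Markov's inequality. ∎

### A.6 Proof of Theorem 1

If some width is below a given constant, (3) is trivial for large $C$. So assume all widths are large. Put $u_\ell=\sigma_\ell(x_\ell)$ and $h_\ell=\varphi_\ell(\hat x_{\ell+1})$. For a level $T$ to be chosen, define
$$\hat\tau_\ell^2=\frac{\sigma_{W,\ell}^2\|u_{\ell-1}\|^2}{n_{\ell-1}}+\sigma_{b,\ell}^2,\qquad\hat a_\ell=\frac{\sigma_{W,\ell}^2\langle h_\ell,[x_\ell]_T\rangle}{n_{\ell-1}\hat\tau_\ell^2},\qquad\hat s_\ell^2=\frac{\sigma_{W,\ell}^2\|h_\ell\|^2}{n_{\ell-1}}+\sigma_{v,\ell}^2,$$
with $(\hat a_{L+1},\hat s_{L+1})=(1,0)$. Note that $\hat\tau_1=\tau_1$. Define the events
$$\mathcal A_\ell=\{\hat\tau_k\in[1/(2K),2K]\text{ for all }k\le\ell\},\qquad\mathcal B_\ell=\mathcal A_L\cap\{\hat s_k\le2K\text{ for all }k\ge\ell\}.$$

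Condition on the weights and biases of all layers other than $\ell$. Then $u_{\ell-1}$ is fixed, and $h_\ell$ is a measurable function of $x_\ell$. On $\mathcal A_\ell$, we are in the one-layer setting with a larger $K$, taking
$$W=W_\ell/\sigma_{W,\ell},\qquad u=\sigma_{W,\ell}\,u_{\ell-1},\qquad h=\sigma_{W,\ell}\,h_\ell\,\mathbf 1\{\hat s_\ell\le2K\}.$$
Each assertion about layer $\ell$ in Steps 1–3 holds off an event of probability at most $Ce^{-cn_\ell}$. Only neighboring layers enter these assertions, so the constants are uniform in $\ell$ and $L$.

**Step 1: flatness.** Say that a vector is *flat on $E$* if, for each $\eta$, there is $T_1$ such that it is $(T_1,\eta)$-flat on $E$, off a negligible event. We claim that $u_\ell$ is flat on $\mathcal A_\ell$ for $\ell<L$, and that $h_\ell$ is flat on $\mathcal B_{\ell+1}$ for $1\le\ell\le L$.

Under (B), this follows from boundedness. Under (A), $u_0$ is flat by assumption. Lemma 10(i) makes $x_\ell$, and hence $u_\ell$, flat on $\mathcal A_\ell$. Lemma 10(ii), with part (i) for $v_\ell$, then makes $\hat x_\ell$ flat on $\mathcal B_\ell$. The claim for $h_\ell$ follows, using $\hat x_{L+1}=x_L$ when $\ell=L$.

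**Step 2: local Gaussian descriptions.** Fix $\varepsilon_1>0$, and let $T$ be large enough. Let $F\in\mathcal F$, and take expectations over $z_1,z_2$ only. We claim that
$$|F(x_\ell)-\mathbb EF(\hat\tau_\ell z_1)|\le\varepsilon_1n_\ell\quad\text{on }\mathcal A_\ell,\tag{6}$$
$$|F(\hat x_1)-\mathbb EF(\hat a_1u_0+\hat s_1z_2)|\le\varepsilon_1n_0\quad\text{on }\mathcal B_1,\tag{7}$$
and that, on $\mathcal C_\ell:=\mathcal B_{\ell+1}\cap\{|\hat a_{\ell+1}|\le2K\}$,
$$\big|F(x_\ell,\hat x_{\ell+1})-\mathbb EF\big(\hat\tau_\ell z_1,\ \hat a_{\ell+1}\sigma_\ell(\hat\tau_\ell z_1)+\hat s_{\ell+1}z_2\big)\big|\le\varepsilon_1n_\ell.\tag{8}$$

By Step 1, (6) follows from Lemma 9(i), and (7) from Corollary 8. For $\ell=L$, (8) follows from (6) at a finer precision.

For $\ell<L$, apply Corollary 8 to $F(x_\ell,\cdot)$ in layer $\ell+1$. It replaces $F(x_\ell,\hat x_{\ell+1})$ by $H_{\hat a_{\ell+1},\hat s_{\ell+1}}(x_\ell)$, where
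$$H_{a,s}(p)=\mathbb EF(p,\ a\sigma_\ell(p)+sz_2).$$
For $|a|,s\le2K$, we have $H_{a,s}/C\in\mathcal F$, so (6) applies to it. On $\mathcal A_L$, both $H_{a,s}(x_\ell)$ and $\mathbb EH_{a,s}(\hat\tau_\ell z_1)$ are $Cn_\ell$-Lipschitz in $(a,s)$. A union bound over a fixed finite grid of pairs $(a,s)$ proves (8).

**Step 3: one step of the recursion.** Fix $\delta'>0$ and consider
$$\|u_\ell\|^2/n_\ell\ \text{ on }\mathcal A_\ell\ \ (\ell<L),\qquad\|h_\ell\|^2/n_\ell\ \text{ and }\ \langle h_\ell,[x_\ell]_T\rangle/n_\ell\ \text{ on }\mathcal C_\ell .$$
By Step 1 and Lemma 9(ii), there is $T'$, *independent of $T$*, with the following property. For every fixed $T\ge T'$, clipping $u_\ell$, $h_\ell$ and $[x_\ell]_T$ at $T'$ changes these three statistics by at most $\delta'$. Increase $T'$ so that clipping also changes the Gaussian expectations in (1) and (2) by at most $\delta'$, over the parameter ranges in $\mathcal A_\ell$ and $\mathcal C_\ell$.

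Each clipped statistic has the form $C(T',K)F/n_\ell$, where $F\in\mathcal F$ is a function of $x_\ell$ or of $(x_\ell,\hat x_{\ell+1})$. Now choose $\varepsilon_1$, then $T$, and apply (6) and (8). Recall that $n_\ell/n_{\ell-1}=\alpha_\ell+O(1/n_{\ell-1})$.

It follows that, for any prescribed $\delta>0$, a single choice of $T$ makes the hatted quantities satisfy (1) up to $\delta$ on $\mathcal A_\ell$, and (2) up to $\delta$ on $\mathcal C_\ell$.

**Step 4: weak tests.** Take $\delta=\Delta(\varepsilon_2)$ with $\varepsilon_2\le1/(2K)$. Discard the exceptional events of all layers. Their total probability is at most $C\sum_ke^{-cn_k}$.

Proceed in the order $\hat\tau_1,\dots,\hat\tau_L,(\hat a_L,\hat s_L),\dots,(\hat a_1,\hat s_1)$. An initial segment that satisfies the equations up to $\delta$ extends to a $\delta$-orbit, by continuing with the exact recursion. By (S), the segment is within $\varepsilon_2$ of the exact solution. So the event $\mathcal A_\ell$ or $\mathcal C_\ell$ needed for the next term occurs, and Step 3 lengthens the segment.

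By induction, $\mathcal B_1$ occurs and all hatted quantities are within $\varepsilon_2$ of the exact ones. Removing the hats from the scalars in (6)–(8) costs $C\varepsilon_2$ times the width. Composition with $\varphi_0$ preserves both classes of tests up to a constant. This proves (3) for weak tests.

**Step 5: pseudo-Lipschitz tests.** Assume $\psi(0)=0$. Let $\mathcal K$ be the set of $(T_2,\eta)$-flat vectors in $\mathbb R^N$ with norm at most $C_0\sqrt N$. For $p,q\in\mathcal K$,
$$\frac{\|p-q\|}{\sqrt N}\le2\eta+2T_2\sqrt{\frac{d(p,q)}N}\le3\eta+\frac{T_2^2}{\eta}\,\frac{d(p,q)}N.$$
Put $C_2=1+2C_0$ and $\Lambda=C_2T_2^2/\eta$, and define
$$\tilde\psi(q)=\inf_{p\in\mathcal K}\{\psi(p)+\Lambda\,d(p,q)/N\}.$$
Then $\tilde\psi$ is bounded, $\tilde\psi/\Lambda$ is a weak test, and $|\tilde\psi-\psi|\le3C_2\eta$ on $\mathcal K$.

Choose $C_0$ using flatness at precision $1$. Next choose $\eta$ with $3C_2\eta\le\varepsilon/4$, and then choose $T_2$. Under (A), Steps 1 and 4 give $\mathbb P\{X\notin\mathcal K\}\le C\sum_ke^{-cn_k}$. Under (B), Lemma 10(iii) gives the same bound with $\varepsilon$ added.

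In both cases, $\{Y\notin\mathcal K\}$ is negligible and $\mathbb E\psi(Y)^2\le C$. Hence $|\mathbb E\psi(Y)-\mathbb E\tilde\psi(Y)|\le\varepsilon/4+o(1)$. Applying Step 4 to $\tilde\psi/\Lambda$ completes the proof. ∎

## B Proofs for Section 3

### B.1 Properties of the recursion

Let $\varphi=\tanh$. For $s>0$, put
$$r=\mathbb E\varphi(sz)^2,\qquad\bar r=1-r=\mathbb E\varphi'(sz),\qquad B_0=-\frac{d\log\bar r}{d\log s},\qquad Q_0=\frac12\frac{d\log r}{d\log s}=\frac{B_0\bar r}{2r}.$$
Both $B_0$ and $Q_0$ are positive. Stein's lemma gives $B_0=-s^2\,\mathbb E\varphi'''(sz)/\bar r$.

**Lemma 12.** *We have $r>s^2\bar r^2$, $\ Q_0<1-r$, and $B_0<\frac43(1-Q_0)$.*

*Proof.* The first claim is Cauchy–Schwarz applied to $\mathbb E\{z\varphi(sz)\}=s\bar r$.

Consider the probability density proportional to $e^{-z^2/2}\varphi'(sz)$. Its variance is $1-B_0$, so $B_0<1$. Its Fisher information is $1+2s^2\mathbb E\varphi'(sz)^2/\bar r$. Since $\varphi'''=4\varphi'-6\varphi'^2$, this equals $1+(B_0+4s^2)/3$. Variance times Fisher information is at least $1$, which rearranges to
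$$f(B_0):=\frac{B_0(2+B_0)}{1-B_0}\le4s^2<\frac{4r}{(1-r)^2}.$$

We deduce that $B_0<4r/(2+r)$. This is immediate if $r\ge2/3$. Otherwise, $f$ is increasing on $(0,1)$, and
$$f\Big(\frac{4r}{2+r}\Big)=\frac{4r(4+6r)}{(2+r)(2-3r)}>\frac{4r}{(1-r)^2},$$
because $(4+6r)(1-r)^2-(2+r)(2-3r)=r(2-5r+6r^2)>0$.

Hence $Q_0<2(1-r)/(2+r)<1-r$, and $\frac43(1-Q_0)>4r/(2+r)>B_0$. ∎

For $a,s>0$, write $(a',s')=\Psi(a,s)$. Put $t=aU$, $Y=t+sz_2$, $R=\mathbb E\varphi(Y)^2$ and $S=\mathbb Et^2/s^2$. Let $S'$ be the value of $S$ at $(a',s')$. Define
$$\frac{\partial(\log a',\log s')}{\partial(\log a,\log s)}=\begin{pmatrix}A&-B\\ \Gamma&D\end{pmatrix},\qquad Q=\Gamma+D.$$

**Lemma 13.** *With $r,B_0,Q_0$ evaluated at $s$:*

*(i) $0<a'/a\le\beta\bar r\,\mathbb E\sigma'(\tau_*z)$, and the upper bound is the limit as $a\to0$;*

*(ii) $0<A<1$ and $0\le B\le\min(A,B_0)$;*

*(iii) $0<Q\le Q_0$;*

*(iv) $R\ge r$ and $0\le\Gamma\le\min(1-r,\,Q_0S)$;*

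*(v) $S'\le\beta S/(1+S)$.*

*Proof.* For odd $f$ and $w>0$,
$$\mathbb Ef(w+sz)=c_{w,s}\int_0^\infty f(y)\sinh(wy/s^2)\,e^{-y^2/2s^2}\,dy,\qquad c_{w,s}>0.\tag{9}$$
So $g(w)=\mathbb E\varphi(w+sz)$ is odd, increasing, and strictly concave on $(0,\infty)$. We have $a'=\beta\,\mathbb E\{z_1g(t)\}/\tau_*$ and $z_1t\ge0$. These facts and Stein's lemma give (i) and $0<A<1$.

Next, $B=-s^2\mathbb E\{z_1g''(t)\}/\mathbb E\{z_1g(t)\}\ge0$. By (9) and $\varphi''=-2\varphi\varphi'$, the ratio $-g''(w)/g(w)$ is an average of the decreasing function $2\varphi'$ on $(0,\infty)$. Since $\sinh(wy/s^2)/y$ increases in $y$, this average is at most its limit as $w\to0$. That limit is $B_0/s^2$, so $B\le B_0$. Also, $A-B$ is a positive multiple of $\mathbb E\{z_1Y\varphi'(Y)\}$, which is nonnegative by (9). This proves (ii).

The number $Q$ is the average of $y\varphi'(y)/\varphi(y)=2y/\sinh2y$ under the law of $|Y|$ weighted by $\varphi^2$. This function is positive and decreasing. The density of $|Y|$ relative to that of $|sz|$ is $\mathbb E\{e^{-t^2/2s^2}\cosh(ty/s^2)\}$, which increases in $y$. This proves (iii).

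The product formula $\varphi'(y)=\prod_{k\ge1}(1+c_ky^2)^{-2}$, with $c_k=4/(\pi(2k-1))^2$, shows that $\varphi'$ is a mixture of the functions $e^{-\theta y^2}$. This is the Gaussian mixture property of the logistic density (Andrews & Mallows (1974)). Consequently $\mathbb E\varphi'(w+sz)=H(w^2)$, with $H$ convex and decreasing. Moreover, $-H'(0)=Q_0r/s^2$. Therefore
$$0\le\Gamma R=\mathbb E\{-t^2H'(t^2)\}\le\mathbb E\{H(0)-H(t^2)\}=R-r\le Q_0rS.$$
Since $r\le R\le1$, this proves (iv).

Finally, put $\varrho^2=(\mathbb E\{z_1\varphi(Y)\})^2/R$. A multiple of $\varphi(Y)$ estimates $z_1$ with mean squared error $1-\varrho^2$. The Gaussian rate-distortion and channel capacity bounds (Cover & Thomas (2006)) give
$$-\tfrac12\log(1-\varrho^2)\le I(z_1;Y)\le\tfrac12\log(1+S).$$
Thus $\varrho^2\le S/(1+S)$. Now (v) follows from $S'=\beta\varrho^2\,\mathbb EU^2/\tau_*^2$ and $\mathbb EU^2\le\tau_*^2$. ∎

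### B.2 Proof of Theorem 4

**Step 1: the encoder and the threshold.** Since $Q_0<1$, the ratio $r/s^2$ decreases strictly from $1$ to $0$. For $\sigma=\tanh$, the increasing map (1) therefore has a unique positive fixed point. It attracts compact subsets of $(0,\infty)$ uniformly, and the derivative there is less than $1$. For the ReLU, (1) is an affine contraction in $\tau^2$, and the same conclusions hold.

For $\beta>1$, let $s_0$ be the positive solution of $s^2=\beta r(s)$. It increases from $0$ to $\infty$ with $\beta$. For $\beta\le1$, put $s_0=0$. Define
$$\lambda=\beta\,\bar r(s_0)\,\mathbb E\sigma'(\tau_*z).$$
For $\beta\le1$, we have $\lambda<1$. For $\beta>1$, $\lambda$ is proportional to $s_0^2\bar r/r$, whose logarithmic derivative in $\log s_0$ is $2-B_0-2Q_0>0$. So $\lambda$ increases from $\mathbb E\sigma'(\tau_*z)<1$. It tends to infinity, because $\bar r\ge c/s$ for large $s$. Let $\beta_0$ be the unique value at which $\lambda=1$.

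For $\beta>1$, Lemma 12 gives $\beta\bar r(s_0)^2<1$. By Stein's lemma, Cauchy–Schwarz and (1),
$$\lambda^2<\beta\,\mathbb EU^2/\tau_*^2\le\alpha.$$
Hence $\alpha\le1$ implies $\beta<\beta_0$.

**Step 2: below the threshold.** If $\beta<1$, Lemma 13(i) gives $a\to0$ along every orbit. The bound $s'^2\le\beta(a^2\mathbb EU^2+s^2)$ then gives $s\to0$.

If $\beta>1$, compare with the increasing maps $s\mapsto\sqrt{\beta r(s)}$ and $S\mapsto\beta S/(1+S)$. By Lemma 13(iv) and (v), every orbit in $(0,\infty)^2$ satisfies
$$\liminf s\ge s_0,\qquad\limsup S\le\beta-1.\tag{10}$$
For $1<\beta<\beta_0$, it follows that $\limsup a'/a\le\lambda<1$, so $a\to0$. Then $\bar s=\limsup s$ satisfies $\bar s^2\le\beta r(\bar s)$, and hence $s\to s_0$.

In the coordinates $(a,s^2)$, the Jacobian at the limit is $\mathrm{diag}(\lambda,\beta)$ if $\beta<1$, and $\mathrm{diag}(\lambda,Q_0(s_0))$ if $1<\beta<\beta_0$. Its spectral radius is less than $1$.

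**Step 3: above the threshold.** Let $\beta>\beta_0$. For each $a\ge0$, the equation $s'=s$ has a positive solution, because $\beta r\le s'^2\le\beta$. Since $D\le Q_0<1$, this solution $s(a)$ is unique and continuous in $a$. Along the curve $(a,s(a))$, the ratio $a'/a$ tends to $\lambda>1$ as $a\to0$, and to $0$ as $a\to\infty$. So a positive fixed point $(a_*,s_*)$ exists.

At $s_0$, Lemma 12 gives $\beta-1<(1-r)^{-2}-1<2r/(1-r)^2$. Choose $s_-\in(0,s_0)$ such that
$$S_+:=\frac{2r(s_-)}{(1-r(s_-))^2}>\beta-1,$$
and put $\mathcal D=\{s\ge s_-,\ S\le S_+\}$. By (10), every orbit eventually stays in $\mathcal D$. In particular, $\mathcal D$ contains the fixed point.

On $\mathcal D$, Lemmas 12 and 13 give $\Gamma\le\min\{1-r,\ 2r/(1-r)\}$. Treating $r\le1/4$ and $r>1/4$ separately yields
$$\Gamma<\min(3/4,\ 3r).\tag{11}$$

Use the coordinates $(p,q)=(\log a,\frac43\log s)$, in which $\mathcal D$ is convex. Equip the plane with the norm $\max(|p|,|q|,|p-q|)$. Its unit ball is the hexagon with vertices $\pm(1,0),\pm(1,1),\pm(0,1)$. The Jacobian of $\Psi$ maps
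$$(1,0)\mapsto(A,\ \tfrac43\Gamma),\qquad(1,1)\mapsto(A-\tfrac34B,\ Q+\tfrac13\Gamma),\qquad(0,1)\mapsto(-\tfrac34B,\ D).$$
The first two images lie in $[0,1)^2$, by Lemma 13, (11) and $Q_0<1-r$. For the third, we have $-3/4<D\le Q_0$ and $0\le\frac34B<1-Q_0$. So all three images have norm less than $1$. The Jacobian therefore has operator norm less than $1$ at every point of $\mathcal D$.

Once an orbit stays in $\mathcal D$, its distance to the fixed point cannot increase. It then lies in a compact convex subset of $\mathcal D$, on which the contraction is uniform. So it converges to $(a_*,s_*)$. This proves (a), and the spectral radius at the limit is again less than $1$.

**Step 4: stability.** The bounds in (S) follow from Step 1, together with $|a_\ell|\le\beta/\tau_\ell$ and $s_\ell^2\le\beta$ for $\ell\le L$.

The encoder recursion enters a contracting neighborhood of $\tau_*$ in a bounded number of steps. Hence $\sup_\ell|\tau'_\ell-\tau_\ell|\to0$ as $\delta\to0$, uniformly over $\delta$-orbits and depths.

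In the coordinates $(a,s^2)$, the map (2) is continuously differentiable on $\mathbb R\times[0,\infty)$, and its derivative is jointly continuous with $\tau$. By the spectral radius bounds, there are a norm, a ball around $(a_*,s_*^2)$ in this half-plane, and an interval around $\tau_*$ with the following property. For $\tau$ in the interval, (2) is a uniform contraction of the ball into a smaller concentric ball. Choose $\ell_0$ so that $\tau_\ell$ lies in the middle half of the interval for all $\ell\ge\ell_0$.

As $L\to\infty$, the pair $(a_L,s_L)$ converges to a point of $(0,\infty)^2$. By (a) and continuity, there are $k_0$ and $L_0\ge k_0+\ell_0$ such that, for $L\ge L_0$, the exact solution lies in the smaller ball at layer $L-k_0$.

The decoder recursion thus consists of boundedly many initial steps, a run of uniform contractions, and at most $\ell_0$ final steps. None of these choices depends on $\delta$. Use continuity for the first and last parts, and sum a geometric series for the middle part. This shows that $\delta$-orbits approach the exact solution uniformly as $\delta\to0$. Depths below $L_0$ are covered by continuity. This proves (b). ∎

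### B.3 Proof of Proposition 6

The encoder activation is odd. By the symmetry $(z_1,z_2)\mapsto(-z_1,-z_2)$, replacing $\tanh$ by its positive part halves both expectations in (2). The scalar recursion is therefore that of Section 3.1 with $\alpha=1/2$ and $\beta=\sigma_W^2/2$. Here $1<\beta<\beta_0$, so Theorem 4 gives (S). From $s'^2\ge\beta r(s)$, we get $s_1\ge\min(s_L,s_0)$. This is bounded below uniformly in $L$.

Fix $2\le\ell\le L$ and a diagonal sign matrix $\Sigma$. The transformation
$$(W_{\ell-1},b_{\ell-1},W_\ell)\mapsto(\Sigma W_{\ell-1},\Sigma b_{\ell-1},W_\ell\Sigma)$$
preserves the law of the network. It leaves $x_\ell$ and $\hat x_{\ell+1},\dots,\hat x_L$ unchanged, and maps $\hat x_\ell$ to $\Sigma\hat x_\ell$. So, given $\hat x_{\ell+1},\dots,\hat x_L$, all entries of $\hat x_\ell$ are nonpositive with probability at least $2^{-n}$.

When this happens, $\varphi_{\ell-1}(\hat x_\ell)=0$, and all later decoder layers vanish. Iterating over $\ell=L,\dots,2$ gives the stated probability bound. The pseudo-Lipschitz function $\psi(p)=\|p\|^2/n$ distinguishes $0$ from $a_1x+s_1z$, which proves the last claim. ∎
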